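# A Complexity Dichotomy for Unordered Reverting Stateful Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Middleboxes keep state, which makes networks that contain them hard to verify. Alpernas et al. gave a sound analysis whose running time is polynomial in the network and exponential in the number of state queries of a middlebox. They stated that it is complete when channels are unordered and middleboxes may revert to their initial state. We show that this statement is false. For a fixed packet format, safety of unordered reverting networks is PSPACE-complete, already for one fixed middlebox program with two queries.

We then determine which ways of indexing state admit an efficient exact analysis of these networks. An *access schema* lists the table entries that a command may read and write together. Suppose the schema has no *crossing*, a pattern that can be detected in polynomial time. Then, for fixed programs that follow the schema, safety is decidable in time linear in the size of the network times the number of packets. If the schema has a crossing, a single program that follows it makes safety PSPACE-complete.

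The upper bound comes from an analysis that is sound for all networks and raises an alarm only when the earlier one does. It also lowers the dependence of the time bound on the number of packets from quartic to linear.

## 1 Introduction

Firewalls, caches and load balancers forward a packet according to the traffic they have already seen. Verifying a network of such *middleboxes* therefore requires reasoning about packet histories. Safety is undecidable when channels are FIFO, and EXPSPACE-complete when the order of packets is ignored [2].

As an example, consider the middlebox in Fig. 1. It grants a resource to one host at a time, and aborts if a host holds the resource while it is marked free. The abort is unreachable, because there is never more than one holder. This invariant relates the entries of different hosts, so an analysis that tracks each packet separately cannot express it.

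```
lock = do c ? p => if
     not busy                      => busy := true;  holder(p.src) := true
  [] busy and p.src in holder      => busy := false; holder(p.src) := false
  [] not busy and p.src in holder  => abort
fi od
```
*Fig. 1. A safe middlebox with two queries. Both relations are initially empty.*

***Safety of Reverting Networks.*** Alpernas et al. [1] studied unordered networks whose middleboxes may *revert* to their initial state at any time, as after a failure. For packets $P$, channels $E$, middleboxes $M$ and at most $Q$ state queries per program, they gave a sound analysis with running time
$$O\big(|P|^4\cdot|E|\cdot|M|\cdot 2^{3Q}\cdot(|M|+|E|)\big).$$
Their Completeness Theorem states that this analysis decides safety of unordered reverting networks. They also proved the problem coNP-hard when $Q$ is unbounded. We know of no later improvement of these results.

The middlebox in Fig. 1 refutes the Completeness Theorem. Moreover, the problem is PSPACE-hard for $Q=2$, so a different algorithm cannot restore the theorem unless P = PSPACE.

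***Our approach.*** We classify programs by the keys under which they store state. Global, per-source and per-flow entries can form a hierarchy. A hierarchy of bounded depth admits short counterexamples, which can be found in linear time. A command that touches both a per-source and a per-destination entry can instead link entries into long chains, and a chain can serve as a Turing machine tape. We show that every access schema falls into one of these two cases.

Our contributions, all for a fixed packet format, are the following.

- We prove that safety of unordered reverting networks is PSPACE-complete, even for one fixed program with two queries (Theorem 1). With one query it is in P.
- We give an analysis that is sound for all networks and at least as precise as that of [1]. After reading its input, it runs in time $O(|P|(|E|+|M|\,4^Q s^{O(1)}))$ for programs of size $s$ (Theorem 2).
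- We refine it into a decision procedure for unordered reverting networks in which every program is *nested*, *single-query* or *monotone* (Sec. 2). The time remains linear in $|P|(|E|+|M|)$, with a larger, computable dependence on $s$ (Theorem 2).
- We prove a dichotomy for access schemas under this semantics. Either every program that follows the schema is nested, or one such program has a PSPACE-complete safety problem (Theorem 3).

All proofs are in App. A.

## 2 Expressing Middlebox Accesses

This section recalls the language AMDL of [1] and defines access schemas.

***Packets.*** A *packet format* consists of $k$ fields, each with a sort. A sort is either *bounded*, with a fixed finite set of values, or *unbounded*, with an infinite supply of values. Hosts form an unbounded sort. The usual format is $(\mathit{src},\mathit{dst},\mathit{type})$.

A network lists a finite domain for each unbounded sort, including the constants of its programs. The set $P$ is the product of the domains of the fields, and $\mathrm{val}(p)$ is the set of values in a packet $p$. The format is fixed throughout, and hidden constants and exponents may depend on it. Running times refer to a word RAM.

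### 2.1 Syntax and Rule Semantics

An *atom* is a field or a constant. An *access* is a term $r(\bar a)$, where $r$ is a relation and $\bar a$ is a tuple of atoms. A *condition* is a Boolean combination of equalities between atoms and of accesses. An access used in a condition is a *query*.

After flattening nondeterministic choices, an AMDL program is a finite set of *commands*. Each has an input port, a condition called its guard, and an action. An action is a sequence of updates $r(\bar a):=\mathit{cond}$, sends $c\,!\,\bar a$, and **abort** statements. When a packet is read from a port, some command for that port whose guard holds is executed atomically. If there is none, the packet has no effect. We write $s$ for the largest size of a program in the network, and $Q$ for the largest number of distinct queries in one.

A relation is *mutable* if the program updates it. A *cell* is a term $r(\bar d)$ with $r$ mutable and $\bar d$ a tuple of values. A *state* assigns a bit to every cell. The other relations keep their initial contents. For an access $\alpha$, we write $\alpha(p)$ for the result of substituting the field values of $p$.

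***Rules.*** A *rule* $\rho$ consists of:

- a command, say for port $c$;
- a packet $p$;
- an assignment $\mathrm{pre}(\rho)$ to the cells that the command queries on $p$, under which the guard holds.

Its input is $\mathrm{in}(\rho)=(c,p)$. These data determine the final values $\mathrm{eff}(\rho)$ of the updated cells, and the set $\mathrm{out}(\rho)$ of port–packet pairs that are sent. If the command aborts, we put $\mathrm{eff}(\rho)=\emptyset$ and $\mathrm{out}(\rho)=\{\mathit{err}\}$. The rule *mentions* the cells assigned by $\mathrm{pre}(\rho)$ or $\mathrm{eff}(\rho)$. A middlebox has at most $s2^Q|P|$ rules.

A rule is enabled in a state that extends $\mathrm{pre}(\rho)$, and executing it overwrites the state with $\mathrm{eff}(\rho)$. A *local run over* a set $A$ of inputs is a sequence of rules with inputs in $A$ that can be executed from the initial state. For a middlebox $m$, let $\mathrm{Out}_m(A)$ be the union of $\mathrm{out}(\rho)$ over all rules that occur in such runs.

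A program is *single-query* if each command has at most one distinct query to a mutable relation. It is *monotone* if all updates assign **true** and all queries to mutable relations occur under an even number of negations.

### 2.2 Access Schemas

The *footprint* of a command is the set of its accesses to mutable relations, counting both queries and updates. A *schema* $S$ is a finite set of finite sets of accesses. The schema *of a program* is the set of its footprints.

The *cell graph* $G(S)$ has the vertices $\alpha(p)$, where $\alpha$ occurs in $S$ and $p$ ranges over all packets built from the full supply of values. The cells $\alpha(p)$ and $\beta(p)$ are adjacent whenever $\alpha$ and $\beta$ lie in a common member of $S$; we allow $\alpha=\beta$. A value is *generic* if its sort is unbounded and it is not a constant of $S$.

**Definition 1 (Crossing).** A *crossing* of $S$ is a walk $u_0,\dots,u_t$ in $G(S)$, together with generic values $a$ and $b$, such that:

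- $u_0$ contains $a$ but not $b$;
- $u_t$ contains $b$ but not $a$;
- every $u_i$ contains $a$ or $b$.

A program is *nested* if its schema has no crossing.

**Definition 2 (Following a schema).** A program *follows* $S$ if some map from its mutable relations to the relation symbols of $S$ preserves argument sorts and sends each footprint to a subset of a member of $S$.

The map need not be injective. Thus a symbol of $S$ stands for a table whose entries may have any fixed number of bits. Accesses to immutable relations are unrestricted.

**Example 1.** The table lists five schemas. The program in Fig. 1 follows the third.

| Members of the schema | Crossing |
|---|---|
| {trusted(src)}, {trusted(dst)} | none |
| {flow(src,dst), flow(dst,src)} | none |
| {total(), count(src), flow(src,dst)} | none |
| {count(src), seen(dst)} | count($a$), seen($b$) |
| {count(src), flow(src,dst), flow(dst,src)} | count($a$), flow($a,b$), count($b$) |

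In the last row, any two accesses use comparable sets of fields. The crossing arises because two accesses can name the same cell.

**Lemma 1.** *Let $S$ be a schema.*

1. *Whether $S$ has a crossing is decidable in polynomial time.*
2. *If $S$ has no crossing, every program that follows $S$ is nested.*
3. *If $S$ has no crossing, every simple path in $G(S)$ has at most $d$ vertices, for a number $d$ computable from the size of $S$.*

## 3 Network Semantics

A network consists of hosts, middleboxes with programs and initial states, and directed channels. Each host $h$ may send the packets of a set $P_h\subseteq P$ any number of times. Every port has an outgoing channel, and a packet sent on the port enters one of its outgoing channels. As in [1], the initial states and the sets $P_h$ are part of the input. Channels start empty.

### 3.1 Unordered Reverting Semantics

In the *unordered reverting* semantics, any packet pending on a channel may be read next, and any middlebox may return to its initial state between steps. A network is *safe* if no run executes **abort**. Unless stated otherwise, safety refers to this semantics. Every FIFO run is an unordered reverting run, so safety implies FIFO safety.

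Let $X$ be the least subset of $(E\times P)\cup\{\mathit{err}\}$ with the following properties.

- If $e$ leaves a host $h$ and $p\in P_h$, then $(e,p)\in X$.
- Let $A$ be the set of inputs that $X$ places on the channels entering a middlebox $m$. If $(c,p)\in \mathrm{Out}_m(A)$ and $e$ leaves port $c$ of $m$, then $(e,p)\in X$. If $\mathit{err}\in\mathrm{Out}_m(A)$, then $\mathit{err}\in X$.

The next lemma is a form of the sticky packets property of [1].

**Lemma 2 (Modularity).** *A network is safe if and only if $\mathit{err}\notin X$.*

### 3.2 The Complexity of Reverting Networks

The analysis of [1] stores a set of packets for each channel, starting with the packets that hosts can send. For each middlebox and packet it stores a set of *packet states*, which are valuations of the queries.

One step chooses a pending packet $p$ and a stored state of $p$. It also chooses any packet $\tilde p$ and a stored state of $\tilde p$, which is the same state if $\tilde p=p$. It executes a command on $p$, and records the outputs and the updated state of $\tilde p$.

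**Proposition 1.** *Consider the middlebox of Fig. 1, supplied with packets from two different sources. This network is safe, but the analysis of [1] raises an alarm. No inductive invariant in its abstract domain excludes the error.*

The completeness proof in [1] shows that a pending packet and *one* packet state can be reached together. A step of the analysis uses *two* packet states of the same middlebox, and these need not be reachable together. The soundness theorem and the coNP lower bound of [1] are unaffected.

**Theorem 1.** *Safety of unordered reverting networks is in PSPACE. For the format $(\mathit{src},\mathit{dst},\mathit{type})$ with a suitable fixed set of types, it is PSPACE-hard for networks with one middlebox that runs one fixed program with two queries.*

Consequently, unless P = PSPACE, no algorithm decides the problem for this format in time $g(Q)$ times a polynomial, for any function $g$.

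## 4 Abstract Interpretation in Linear Time

Our analysis computes the least model of a propositional Horn formula. Unit propagation does this in time linear in the size of the formula [6]. The network contributes the following clauses, where $\rho$ ranges over the rules of $m$:

$$
\begin{array}{ll}
\mathsf{On}(e,p) & e\text{ leaves a host }h\text{ and }p\in P_h,\\
\mathsf{In}(m,c,p)\leftarrow \mathsf{On}(e,p) & e\text{ enters port }c\text{ of }m,\\
\mathsf{Send}(m,c,p)\leftarrow\mathsf{Fire}(\rho) & (c,p)\in\mathrm{out}(\rho),\\
\mathsf{On}(e,p)\leftarrow\mathsf{Send}(m,c,p) & e\text{ leaves port }c\text{ of }m,\\
\mathsf{Err}\leftarrow\mathsf{Fire}(\rho) & \mathit{err}\in\mathrm{out}(\rho).
\end{array}
$$

The analysis raises an alarm if $\mathsf{Err}$ is derived.

Each middlebox $m$ contributes a *module*, a set of clauses that derives $\mathsf{Fire}$ facts from its $\mathsf{In}$ facts, using private auxiliary propositions. Given the inputs $A$, the module *emits* the union of $\mathrm{out}(\rho)$ over the derived facts $\mathsf{Fire}(\rho)$. It is *sound* if this set contains $\mathrm{Out}_m(A)$ for every $A$, and *exact* if the two sets are always equal. We now define two modules, and omit $m$ from the notation.

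### 4.1 A Cartesian Module for Arbitrary Middleboxes

Let $V(p)$ be the set of at most $Q$ cells that the program queries on $p$. A *view* of $p$ is an assignment $v:V(p)\to\{0,1\}$. We write $v[\mathrm{eff}(\rho)]$ for $v$ overwritten by $\mathrm{eff}(\rho)$ on $V(p)$. The *Cartesian module* has three families of clauses.

- **(C1)** $\mathsf{State}(p,v)$, where $v$ is the restriction of the initial state to $V(p)$.
- **(C2)** $\mathsf{Fire}(\rho)\leftarrow\mathsf{In}(c,p)\wedge\mathsf{State}(p,v)$, where $\mathrm{in}(\rho)=(c,p)$ and $v$ extends $\mathrm{pre}(\rho)$.
- **(C3)** $\mathsf{State}(\tilde p,v[\mathrm{eff}(\rho)])\leftarrow\mathsf{Fire}(\rho)\wedge\mathsf{State}(\tilde p,v)$, where $v$ and $\mathrm{pre}(\rho)$ agree on their common cells.

**Lemma 3.** *The Cartesian module is sound. It is exact for single-query programs and for monotone programs. If every middlebox uses it, an alarm is raised only if the analysis of [1] raises one.*

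Family (C3) is quadratic in $|P|$, since it pairs every rule with every packet. However, most rules have the same effect on a given $\tilde p$. It suffices to generate the clauses for a few representatives, chosen during propagation.

**Lemma 4.** *The least model can be computed with $O(|P|\,4^Qs^{O(1)})$ work for each Cartesian module, apart from reading its initial state.*

### 4.2 An Exact Module for Nested Middleboxes

Let $m$ be nested, and let $d$ be the bound of Lemma 1(3) for its schema. Join two cells if some rule mentions both. The resulting graph is a subgraph of the cell graph, so a depth-first search forest of it has at most $d$ levels, numbered from 1.

Every edge joins an ancestor to a descendant. Hence the cells mentioned by one rule lie on one branch. Add a root above the forest, and attach each rule as a leaf below the deepest cell it mentions, or below the root if it mentions none.

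The *shape* $\mathrm{sh}(\rho)$ is the pair $(\mathrm{pre}(\rho),\mathrm{eff}(\rho))$ with each cell replaced by its level. There are at most $9^d$ shapes.

**Lemma 5 (Short runs).** *From $d$ one can compute a number $L$ with the following property. For every $A$, each rule that occurs in a local run over $A$ occurs in one of length at most $L$.*

Replace each list of two or more children by a binary tree of *join* nodes, and delete the added root. Each cell now has one child, and cells keep their original levels.

Let $W$ be the set of words of at most $L$ shapes. For a cell $u$ of level $i$, scan a word starting from the initial bit of $u$, letting each level-$i$ effect overwrite the bit. The word is *legal at* $u$ if every level-$i$ precondition matches the bit when its letter is reached.

A *production* at an inner node $u$ assigns a word $w\in W$ to $u$ and a word $w_j\in W$ to each child $u_j$. At a join, $w$ must be an interleaving of $w_1$ and $w_2$. At a cell, $w=w_1$ must be legal at $u$.

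The *tree module* follows the usual inside–outside scheme. For each production and each child $u_j$ it has the clauses
$$
\mathsf{Sub}(u,w)\leftarrow\bigwedge_l\mathsf{Sub}(u_l,w_l),\qquad
\mathsf{Ctx}(u_j,w_j)\leftarrow\mathsf{Ctx}(u,w)\wedge\bigwedge_{l\ne j}\mathsf{Sub}(u_l,w_l).
$$
At the top node, $\mathsf{Ctx}$ holds for every $w\in W$. At each leaf $\rho$, the fact $\mathsf{Sub}(\rho,\varepsilon)$ holds. For $w=\mathrm{sh}(\rho)^j$ with $1\le j\le L$ we add
$$
\mathsf{Sub}(\rho,w)\leftarrow\mathsf{In}(\mathrm{in}(\rho)),\qquad
\mathsf{Fire}(\rho)\leftarrow\mathsf{Sub}(\rho,w)\wedge\mathsf{Ctx}(\rho,w).
$$

**Lemma 6.** *The tree module of a nested middlebox is exact. Apart from reading the initial state, it can be built in time $f(s)\,|P|$ for a computable function $f$.*

### 4.3 Soundness and Completeness

The *basic* algorithm uses the Cartesian module for every middlebox. The *refined* algorithm uses the tree module for nested middleboxes and the Cartesian module for the others. Let $N$ be the length of the input.

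**Theorem 2.** *Fix a packet format.*

1. ***Soundness.*** *Both algorithms raise an alarm on every network that is unsafe under the unordered reverting semantics, and hence on every network that is unsafe under FIFO.*
2. ***Precision.*** *Neither raises an alarm unless the analysis of [1] does.*
3. ***Completeness.*** *The basic algorithm decides unordered reverting safety if each program is single-query or monotone. The refined algorithm decides it if each program is single-query, monotone or nested. The classes may be mixed in one network.*
4. ***Time.*** *For a computable function $f$, the running times are, respectively,*
$$O\big(N+|P|(|E|+|M|\,4^Qs^{O(1)})\big)\quad\text{and}\quad O\big(N+|P|(|E|+|M|f(s))\big).$$

In particular, safety is in P when $Q\le 1$, so the two queries in Theorem 1 are optimal unless P = PSPACE. The refined algorithm proves Fig. 1 safe, so it is strictly more precise than the analysis of [1].

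## 5 A Dichotomy for Access Schemas

Unless P = PSPACE, no polynomial-time analysis is exact on all the programs of any schema with a crossing.

**Theorem 3 (Dichotomy).** *Fix a packet format, and let $S$ be a schema. One can decide in polynomial time which of the following cases holds.*

1. *$S$ has no crossing. Then, for every fixed finite set of programs that follow $S$, safety of unordered reverting networks built from them is decidable in time $O(N+|P|(|E|+|M|))$.*
2. *$S$ has a crossing. Then there is one program following $S$ for which this problem is PSPACE-complete, even on networks with one middlebox.*

The function $f$ comes from a well-quasi-ordering argument, and we prove only that it is computable. It cannot be brought down to the single-exponential dependence on $Q$ stated in [1].

**Proposition 2.** *The schema $\{\{\mathrm{total}(),\mathrm{count}(\mathit{src})\}\}$ has no crossing. Unless P = PSPACE, unordered reverting safety for programs that follow it cannot be decided in time $2^{O(Q)}N^{O(1)}$.*

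## 6 Concluding Remarks and Related Work

For unordered reverting networks, crossings mark the boundary between linear time and PSPACE-completeness. The classification concerns schemas: an individual program with a crossing may still be easy, for instance if it is monotone. Schemas also allow each access to be both read and written. We leave open the finer classification in which reads and writes are declared separately. We have not implemented the algorithms.

***Stateful Network Verification.*** The closest work is [1], from which we take the model, the sticky packets argument and the idea of tracking packet states. An appendix of [1] simulates a Turing machine inside a reverting middlebox, to prove undecidability for unboundedly many hosts. That construction already points to PSPACE-hardness for a given number of hosts. Our lower bounds reduce the number of queries to two and extend hardness to every schema with a crossing.

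For networks without reverts, [2] gives a polynomial algorithm for increasing middleboxes, and our monotone case adapts its argument. The flow-parallel middleboxes of [13] keep separate state for each flow. Nested programs also allow flows to interact through shared entries higher in a hierarchy.

***Thread-Modular Analysis.*** The failure of Cartesian abstraction on locks is well known in thread-modular verification [9]. Figure 1 transfers this example to middleboxes.

***Planning and Reconfiguration.*** Our rules are STRIPS operators. Bylander [3] showed that planning is PSPACE-complete with two preconditions per operator, and polynomial with one precondition and boundedly many goals. The threshold between one and two queries parallels these results.

Wrochna [15] proved that the complexity of homomorphism reconfiguration is governed by the distinction between bounded tree-depth and long paths. Theorem 3 follows that pattern and uses the same encoding of machines by two-letter rewriting. Here the graphs are generated by a program, and the crossing criterion decides which case occurs. The criterion is reminiscent of hierarchical database queries [4].

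***Bounded Depth.*** The link between long paths and depth-first forests is standard [12]. Lemma 5 applies the backward argument for well-structured systems [5] to trees of bounded height, as in work on depth-bounded processes [10]. Praveen and Lodaya [14] obtained related tractability results for 1-safe Petri nets with a small vertex cover. Lemma 4 uses representative families, which go back to Monien [11].

## A Proofs

We use two published combinatorial results.

- **Higman's lemma [8].** Finite sequences over a well-quasi-order are well-quasi-ordered by subsequence embedding.
- **The skew Bollobás inequality [7].** Let $F_1,\dots,F_n$ and $B_1,\dots,B_n$ be sets of size at most $k$. If $F_j\cap B_j=\emptyset$ for all $j$, and $F_i\cap B_j\neq\emptyset$ for all $i<j$, then $n\le\binom{2k}{k}$.

For the lower bounds, fix a deterministic Turing machine $\mathcal T$ that accepts a PSPACE-complete language, never leaves its endmarked input, and moves its head at every step. Such a machine is obtained by padding. Let $Z$ be its states and $\Sigma$ its alphabet. An input, including its endmarkers, has length $n\ge2$.

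Each reduction below builds one middlebox that sends nothing. By Lemma 2, its network is unsafe exactly when some local run over the hosts' packets aborts. Since PSPACE is closed under complement, it suffices to make this equivalent to acceptance by $\mathcal T$.

### Proof of Lemma 1

Any sort-preserving map on values that fixes the constants of $S$ sends $\alpha(p)$ to $\alpha(p')$, where $p'$ is the image of $p$. It therefore sends walks of $G(S)$ to walks.

(1) Reserve three generic values in each unbounded sort. Given a crossing, permute the generic values so that $a$ and $b$ are reserved. Then map every other generic value to a reserved value of its sort that differs from $a$ and $b$. The result is again a crossing.

It thus suffices to inspect packets over reserved and non-generic values, of which there are polynomially many. For each reserved pair $a,b$, the test is graph reachability among the cells that contain $a$ or $b$.

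(2) Suppose the schema of the program has a crossing. After a permutation of its generic values, we may assume that $a$ and $b$ are not constants of $S$. The map of Definition 2 preserves adjacency and does not change the values in a cell. It therefore yields a crossing of $S$.

(3) The *support* of a cell is the set of generic values in it. It has at most $k$ elements. Suppose $S$ has $n_1$ accesses and there are $n_2$ non-generic values. Then at most $K=n_1(k+n_2)^k$ vertices have any given support.

Consider a simple path, and let $u$ be a vertex on it whose support $Y$ has minimum size. We claim that every support on the path contains $Y$. Otherwise, walk along the path from $u$ to a vertex $u'$ that is the first to miss some $a\in Y$. The support of $u'$ has size at least $|Y|$, so it contains some $b\notin Y$. All vertices before $u'$ on this walk contain $a$. The walk is therefore a crossing, which is a contradiction.

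Let $\ell_j$ be the supremum of the number of vertices on simple paths whose supports all have size at least $j$. Then $\ell_{k+1}=0$. Deleting the at most $K$ vertices with support $Y$ leaves at most $K+1$ paths, all with strictly larger supports. Hence
$$\ell_j+1\le(K+1)(\ell_{j+1}+1),$$
and $d=(K+1)^{k+1}$ suffices. ∎

### Proof of Lemma 2

Suppose the network is unsafe, and consider a run up to its first abort. The commands executed by a middlebox since its last revert form a local run. By induction along the network run, every packet placed on a channel is recorded in $X$. The final step then gives $\mathit{err}\in X$.

Conversely, suppose the network is safe. Call $(e,p)$ *real* if $p$ is on $e$ in some reachable configuration. We show that the set of real pairs has the closure properties that define $X$. It then contains $X$, so $\mathit{err}\notin X$.

Host packets are real. Take a local run of $m$ whose inputs come from real pairs, and choose a witnessing network run for each occurrence of an input. Execute these runs one after another, reverting all middleboxes after each. Since channels are unordered, packets left by earlier runs can remain unread.

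Now all the required inputs are pending and $m$ is in its initial state, so $m$ can execute the local run. It does not abort, because the network is safe. Each of its outputs is real on every channel leaving the corresponding port. ∎

### Proof of Proposition 1

Let $p_1,p_2$ be the available packets, with sources $h_1\ne h_2$. The reachable values of (busy, holder) are $(0,\emptyset)$, $(1,\{h_1\})$ and $(1,\{h_2\})$. None enables the abort.

Write a packet state as the values of the queries `busy` and `p.src in holder`. Both $p_1$ and $p_2$ reach $(1,1)$, so the analysis stores this state for both. Execute the second command on $p_1$, with $\tilde p=p_2$. This stores $(0,1)$ for $p_2$, which enables the abort.

More generally, take any abstract element that covers the reachable configurations. It also covers the configuration with state $(1,\{h_1,h_2\})$ and both packets pending, because each packet state of that configuration is reachable. Reading $p_1$ and then $p_2$ from there aborts. ∎

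### Proof of Theorem 1

*Upper bound.* A middlebox touches at most $s|P|$ cells. Membership in $\mathrm{Out}_m(A)$ can thus be checked in nondeterministic polynomial space, by guessing a local run one rule at a time. By Savitch's theorem it is in PSPACE. The set $X$ is reached after at most $|E||P|+1$ additions, and Lemma 2 applies.

*Lower bound.* The types are the pairs in $Z\times\Sigma$, and the tape positions $1,\dots,n$ are hosts. The middlebox has two relations, head and tape, over hosts and types. They encode a configuration of $\mathcal T$ as follows:

- $\mathrm{head}(i,(z,x))$ holds iff the head is at position $i$ in state $z$;
- $\mathrm{tape}(i,(z,x))$ holds iff position $i$ contains $x$.

The initial state encodes the initial configuration. For each transition $(z,x)\mapsto(z',x',\delta)$ of $\mathcal T$, where $\delta=\pm1$, there is a command with guard
$$\mathit{type}=(z,x)\ \wedge\ \mathrm{head}(\mathit{src},\mathit{type})\ \wedge\ \mathrm{tape}(\mathit{src},\mathit{type}).$$
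For each of the finitely many type constants $\tau$, its action does the following:

- it clears $\mathrm{head}(\mathit{src},\tau)$;
- it sets $\mathrm{tape}(\mathit{src},\tau)$ to true iff the symbol of $\tau$ is $x'$;
- it sets $\mathrm{head}(\mathit{dst},\tau)$ to true iff the state of $\tau$ is $z'$.

For accepting $z$ and each $x$, the same guard leads to **abort**. The program depends only on $\mathcal T$ and has two distinct queries.

One host sends the packets $(i,i+\delta,(z,x))$, for each transition and each $i$ with both positions on the tape. It also sends $(i,i,(z,x))$ for accepting $z$.

A guard holds exactly when the head is at $i$, in state $z$, reading $x$. The action then produces the encoding of the next configuration. Hence a local run aborts iff $\mathcal T$ accepts. ∎

### Proof of Lemma 3

Fix a set $A$ of inputs.

*Soundness.* By induction along a local run over $A$, the restriction of the current state to every $V(p)$ is a derived view. Clause (C1) gives the base case. If the next rule is $\rho$, then (C2) derives $\mathsf{Fire}(\rho)$, and (C3) derives the restrictions of the next state.

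*Single-query programs.* We prove two statements by induction on derivations. Every cell–bit pair in a derived view holds in some state reachable over $A$. Every rule with a derived $\mathsf{Fire}$ fact occurs in a local run over $A$.

Clause (C1) is immediate. In (C2), $\mathrm{pre}(\rho)$ has at most one pair, so $\rho$ is enabled in a reachable state. In (C3), each pair either comes from the old view or holds after executing $\rho$.

*Monotone programs.* A command enabled in a state is enabled in every larger state, with the same insertions and outputs. Concatenating command sequences shows that the union $\sigma^*$ of all states reachable over $A$ is itself reachable.

By induction on derivations, every cell that is true in a derived view is true in $\sigma^*$. Indeed, when (C2) derives $\mathsf{Fire}(\rho)$, monotonicity shows that the guard of $\rho$ holds in $\sigma^*$. Executing the command there shows that $\mathrm{out}(\rho)\subseteq\mathrm{Out}_m(A)$, and that the cells inserted by $\rho$ are true in $\sigma^*$.

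*Comparison with [1].* A view determines a packet state, with queries to immutable relations answered from the initial state. Consider a derivation up to the first $\mathsf{Fire}$ fact of an aborting rule. We show by induction that the analysis of [1] stores every derived channel packet and every derived view. This is clear for host packets and for (C1).

When (C2) derives $\mathsf{Fire}(\rho)$ from a view $v_0$ of $p$, that analysis can execute the same command from $v_0$. It records the same outputs, or the abort.

Now consider (C3) for this rule. If $\tilde p\ne p$, that analysis takes a step with the states $v_0$ and $v$. If $\tilde p=p$, then $v$ extends $\mathrm{pre}(\rho)$, and it takes a step with $v$ alone. In both cases it stores $v[\mathrm{eff}(\rho)]$. ∎

### Proof of Lemma 4

Cells are numbered, and their initial bits found, by radix sorting. Families (C1) and (C2) are generated in full, within the stated bound. It remains to handle (C3).

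*Kinds.* Two rules have the same *kind* if:

- they come from the same command;
- each query of that command has the same truth value in both, before the action;
- their packets satisfy the same equalities among fields and constants of the program.

There are at most $s2^Q(s+k)^k$ kinds. In two rules of one kind, the same accesses name equal cells, and corresponding updates write the same bit.

*Claim.* Let $\rho,\rho'$ have the same kind and packets $p,p'$, and let $\tilde p$ be a packet. Suppose that, for each field $i$, either $p_i=p'_i$ or neither value lies in $\mathrm{val}(\tilde p)$. Then the preconditions of $\rho$ and $\rho'$ have the same restriction to $V(\tilde p)$, and so do their effects.

To prove the claim, take a cell $u\in V(\tilde p)$. Each of its arguments is a constant of the program or lies in $\mathrm{val}(\tilde p)$. Such a value equals $p_i$ iff it equals $p'_i$. Hence $\alpha(p)=u$ iff $\alpha(p')=u$, for every access $\alpha$ of the command. The claim follows because the rules have the same kind.

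*Representatives.* Keep an initially empty list $R(\kappa,I,g)$ for each kind $\kappa$, each set $I$ of fields, and each assignment $g$ of values to $I$. Relative to $I$, put $F(\rho)=\{p_i:i\notin I\}$, where $p$ is the packet of $\rho$.

When $\mathsf{Fire}(\rho)$ is derived, offer $\rho$ to the $2^k$ lists of its kind with $g=p|_I$. Append it to such a list if some set $B$ of at most $k$ values is disjoint from $F(\rho)$ and meets $F(\rho')$ for every $\rho'$ already in the list.

By the skew Bollobás inequality, a list never has more than $\binom{2k}{k}$ members. The set $B$ can be sought among the values of these members, so the test takes constant time.

When $\rho$ is appended to $R(\kappa,I,g)$, generate the clauses (C3) for $\rho$ and every $\tilde p$ whose values include those of $g$. Propagation checks each new clause against the facts already derived.

*Correctness.* Only clauses of the module are generated, so it suffices to show that the final set of facts satisfies all of (C3). Suppose $\mathsf{Fire}(\rho)$ is derived, with packet $p$ and kind $\kappa$, and fix $\tilde p$. Put $B=\mathrm{val}(\tilde p)$ and $I=\{i:p_i\in B\}$. Then $B$ is disjoint from $F(\rho)$.

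After $\rho$ is offered, $R(\kappa,I,p|_I)$ contains a rule $\rho'$ with $F(\rho')\cap B=\emptyset$. Indeed, either $\rho$ was appended, or $B$ failed the test. The fact $\mathsf{Fire}(\rho')$ is derived, and the clauses for $\rho'$ and $\tilde p$ were generated. By the claim, they have the same $\mathsf{State}$ premises and conclusions as those for $\rho$ and $\tilde p$.

*Cost.* Each $\tilde p$ is relevant to at most $(k+1)^k$ pairs $(I,g)$. We precompute this incidence in time $O(|P|)$. Each packet thus receives $O(1)$ rules of each kind, and each rule contributes at most $2^Q$ clauses for it. The total work is $O(|P|\,4^Qs^{k+O(1)})$. ∎

### Proof of Lemma 5

A *marked tree* is a finite rooted tree with two kinds of non-root nodes. Cell nodes have depth at most $d$ and are labelled by a bit. Rule leaves are labelled by a shape that refers only to levels of their cell ancestors. Exactly one rule leaf is marked.

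A leaf is enabled if its precondition matches the bits of its ancestors. Firing it overwrites those bits with its effect. The tree of Sec. 4.2, before joins are inserted, becomes a marked tree when we label cells by their initial bits, keep the rules with inputs in $A$, and mark one of them. Its firing sequences are exactly the local runs over $A$.

Write $T\preceq T'$ if there is an injection from $T$ to $T'$ that preserves the root, parents, labels and the mark. This is a well-quasi-order. Indeed, a tree consists of one of finitely many labels and a finite list of lower trees, so Higman's lemma applies by induction on the height.

Suppose $T\preceq T'$ and a leaf fires in $T$. Its image can fire in $T'$, and this changes only the images of its ancestors, in the same way. The resulting trees are again related by $\preceq$.

Let $U_n$ be the set of marked trees in which the marked leaf can be enabled by at most $n$ firings. By the preceding paragraph, each $U_n$ is upward closed. An increasing chain of upward-closed sets in a well-quasi-order stabilizes, so $U_n=U_{n+1}$ for some $n$. Since $U_{j+1}$ is the union of $U_0$ and the set of predecessors of $U_j$, all later sets also equal $U_n$. Therefore $L=n+1$ has the required property.

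To compute such an $n$, we test whether $U_n=U_{n+1}$. Suppose $T\in U_{n+1}\setminus U_n$. Keep only the branches leading to the marked leaf and to the at most $n+1$ fired leaves. The smaller tree is still in $U_{n+1}$, and it is outside $U_n$ by upward closure. It has at most $1+(n+2)(d+1)$ nodes. Thus only finitely many trees need to be examined. ∎

### Proof of Lemma 6

Fix $A$. A *labelling* assigns a word of $W$ to each node so that a production holds at every inner node. Each leaf $\rho$ must carry a power of $\mathrm{sh}(\rho)$, which is empty unless $\mathrm{in}(\rho)\in A$.

By induction from the leaves, $\mathsf{Sub}(u,w)$ is derived iff the subtree of $u$ has a labelling with $w$ at $u$. By induction from the top, $\mathsf{Ctx}(u,w)$ is derived iff placing $w$ at $u$ can be extended to all nodes outside that subtree, respecting the constraints at those nodes. Hence $\mathsf{Fire}(\rho)$ is derived iff some labelling gives $\rho$ a nonempty word.

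A local run over $A$ of length at most $L$ gives a labelling: assign to each node the shapes of the subsequence of rules below it. This word is legal at a cell $u$, because every rule that mentions $u$ lies below $u$, and for rules below $u$ the level of $u$ refers to $u$ itself.

Conversely, take a labelling. Replace the letters at each leaf by copies of its rule, and perform the interleavings from the bottom up. This gives a sequence of rules with inputs in $A$. The rules below a cell $u$ meet all their preconditions on $u$, by legality, and no other rule mentions $u$. So the sequence is a local run, and it contains every rule whose leaf has a nonempty word.

Together with Lemma 5, this proves exactness.

The tree has $O(s^22^Q|P|)$ nodes. It is built by radix sorting the cells and running depth-first search, in time $2^Qs^{O(1)}|P|$. Each node contributes $O(|W|^3)$ clauses. Finally, $Q\le s$, and $d$, $L$ and $|W|$ are bounded by computable functions of $s$. ∎

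### Proof of Theorem 2

If all modules are sound, the derived $\mathsf{On}$ and $\mathsf{Err}$ facts include $X$. If all are exact, these facts are precisely $X$. Items 1 and 3 follow from Lemmas 2, 3 and 6.

Lemma 3 gives item 2 for the basic algorithm. An exact module emits no more than a sound one, and emission is monotone in the inputs. Hence the refined algorithm raises an alarm only if the basic one does.

The network clauses have total size $O(|P|(|E|+|M|2^Qs^2))$, and nestedness is tested by Lemma 1(1). Lemmas 4 and 6, with linear-time propagation, give item 4 after enlarging $f$. ∎

### Proof of Theorem 3

Lemma 1(1) decides which case holds. Case 1 follows from Lemma 1(2) and Theorem 2. In case 2, membership in PSPACE follows from Theorem 1. We prove hardness.

*A long path.* Fix a shortest crossing $u_0,\dots,u_t$, with values $a,b$. Every interior cell contains both values, since otherwise the crossing could start or end there. No cell repeats, since otherwise the walk could be shortened. For each edge, fix two accesses in a common member of $S$ and a packet that witness it.

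Choose fresh, distinct generic values $a_1,\dots,a_n$ of the sort of $a$, and $b_1,\dots,b_n$ of the sort of $b$. Substitute $a_i$ for $a$ and $b_j$ for $b$ in the cells and witness packets. This gives a simple path $\pi_{i,j}$ in $G(S)$. Its first vertex depends only on $i$, and its last only on $j$. We can therefore concatenate
$$\pi_{1,1},\quad \pi_{2,1}\text{ reversed},\quad \pi_{2,2},\quad \pi_{3,2}\text{ reversed},\quad\dots$$

The fresh values in a vertex of $\pi_{i,j}$ are $\{a_i\}$ at its first vertex, $\{b_j\}$ at its last, and $\{a_i,b_j\}$ in between. Thus the concatenation is a simple path. Let $y_1,\dots,y_n$ be its first $n$ vertices.

For each $i<n$ we have accesses $\alpha_i,\beta_i$ in a common member of $S$, and a packet $p_i$, such that
$$\alpha_i(p_i)=y_i,\qquad \beta_i(p_i)=y_{i+1}.$$
These data use $O(n)$ values and are computable in polynomial time.

*The program.* Write configurations of $\mathcal T$ as words over $\Gamma=\Sigma\cup(Z\times\Sigma)$, in which exactly one letter carries the state. A step of $\mathcal T$ is one of finitely many rewritings $x_1x_2\to x_1'x_2'$ of adjacent letters, one of which carries the state.

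Replace each relation symbol of $S$ by $\lceil\log_2|\Gamma|\rceil$ relations, so that each vertex of $G(S)$ stores a letter. The program has a port for each ordered pair $(\alpha,\beta)$ of distinct accesses in a common member of $S$. For each rewriting, that port has the command

> if $\alpha$ stores $x_1$ and $\beta$ stores $x_2$, write $x_1'$ to $\alpha$ and $x_2'$ to $\beta$.

It also has commands that abort if $\alpha$ or $\beta$ stores a letter with an accepting state. This program follows $S$ and depends only on $S$ and $\mathcal T$.

*The network.* Attach one host to each port. The host at port $(\alpha,\beta)$ sends exactly the packets $p_i$ with $(\alpha_i,\beta_i)=(\alpha,\beta)$. Initially, $y_1,\dots,y_n$ store the initial configuration of $\mathcal T$. The network has polynomial size.

Every available input addresses two consecutive cells $y_i,y_{i+1}$, in that order, and every such pair is addressed by an available input. The reachable contents of the path are therefore exactly the reachable configurations of $\mathcal T$. A local run aborts iff $\mathcal T$ accepts. ∎

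### Proof of Proposition 2

Two distinct cells count($a$) and count($b$) are connected only through total(), which contains no value. So the schema has no crossing.

Given an input of length $n$, let total() store the head position and the state of $\mathcal T$. Let count($i$) store the number $i$ and the symbol at position $i$. This takes $O(\log n)$ relations. Initialize them to the initial configuration, and let one host send a packet with source $i$ for every $i\le n$.

For each position $i$, state $z$ and symbol $x$, add a command whose guard says that total() stores $(i,z)$ and count(*src*) stores $(i,x)$. It performs the corresponding step of $\mathcal T$ on these two entries, if there is one, or aborts if $z$ is accepting.

The program has size polynomial in $n$ and $Q=O(\log n)$ distinct queries. A local run aborts iff $\mathcal T$ accepts. An algorithm with running time $2^{O(Q)}N^{O(1)}$ would therefore decide a PSPACE-complete language in polynomial time. ∎
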